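# Simultaneous inference of high-dimensional time-varying coefficients under long memory and collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and He decomposed an estimator of a sparse time-varying coefficient vector into a Gaussian term and a remainder. Their bound on the remainder deteriorates polynomially with the memory of the errors and the collinearity of the design. We construct an estimator whose high-dimensional remainder, relative to its standard error, depends on both only through the logarithm of a variance inflation factor. The design is deterministic, no restricted eigenvalue condition is imposed, and the error correlations need not decay. Suppose that the smoothing window holds $N$ of the $n$ observations, that $s$ of the $p$ coefficients are active, and that the variance inflation is polynomial in $np$. Then the estimator is asymptotically normal if $s\log(np)=o(\sqrt N)$ and the bandwidth is undersmoothed as in fixed dimension. The representation is uniform over coefficients and time, and yields simultaneous confidence bands of asymptotically exact level. We prove a matching lower bound for the high-dimensional remainder. Variants cover polynomial-time computation, unknown error covariance and heavy tails.

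## 1 Introduction

Let $y_1,\dots,y_n$ follow the time-varying coefficient model (TVCM)
$$y_i=x_i^\top\beta(t_i)+e_i,\qquad t_i=i/n. \tag{1}$$
The predictors $x_i\in\mathbb R^p$ are deterministic, the smooth function $\beta$ has at most $s$ nonzero entries at each time, and $p$ may far exceed $n$. The task is to test $H_{0,j,t}:\beta_j(t)=0$ and to give confidence intervals for $\beta_j(t)$, using the $N\approx 2nb$ observations within a bandwidth $b$ of $t$. A leading model for the errors is the linear process
$$e_i=\sum_{k\ge0}a_k\xi_{i-k},\qquad |a_k|\le C(k+1)^{-\varrho}, \tag{2}$$
with iid centered innovations of unit variance. It allows long-range dependence (LRD) when $1/2<\varrho<1$.

For constant coefficients, bias correction was developed in [5, 15, 23, 25] and extended to weakly dependent series in [1]. The remainder bounds in this theory are polynomial in the inverse of a restricted eigenvalue or compatibility constant. Lasso estimation under LRD is studied in [16].

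Chen and He [10] carried the method of [5] over to (1). Their Theorems 3.1 and 3.3 give $\hat\beta(t)=\beta(t)+z(t)+\gamma(t)$ at a fixed $t$, with $z(t)$ Gaussian. For normalized columns, and apart from a ridge term,
$$|\gamma_j(t)|\lesssim \sqrt s\,b+\frac{s}{\phi_0^2}\Big(n^{(1-\varrho)_+}\sqrt{\frac{\log p}{N}}+\sqrt s\,b\Big)|P-I_p|_\infty. \tag{3}$$
Here $\phi_0$ is a compatibility constant and $P$ projects onto the row space of the local design. They leave simultaneous confidence bands open.

Later work treats varying-coefficient quantile regression with independent data [12] and bands for one coefficient from repeated curves [18]. Bodelet, La Vecchia, Lederer and Chén [4] prove pointwise normality of a desparsified local Lasso for locally stationary series. They allow lagged responses, which we do not. They assume weak dependence, a compatibility condition and sparse nodewise regressions.

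We replace (3) by a bound relative to the standard deviation $\sigma_j(t)$ of $z_j(t)$. Let $V$ bound the factor by which $m$ additional regressors can inflate the generalized least squares (GLS) variance of a coefficient. For twice differentiable coefficients, our estimator satisfies
$$\max_{j,t}\frac{|\gamma_j(t)|}{\sigma_j(t)}\lesssim s\sqrt{\frac{\log(eV)\log(np)}{m}}+\sqrt N\,b^2 \tag{4}$$
whenever the right side is small. The factors $n^{1-\varrho}$ and $\phi_0^{-2}$ are replaced by $\sqrt{\log(eV)}$, and the smoothing bias no longer involves $s$. We know of no earlier representation with this logarithmic dependence, even for constant coefficients.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses their limits. Section 5 contains the proofs, which use four lemmas from the Supplementary Material.

## 2 Method

### 2.1 Notations and preliminary

Fix an integer $r\ge1$, the order of smoothness; [10] assumes $r=2$. Let $p\ge2$, $nb\ge1$, $b<1/2$ and $L=\log(rnp)$. For $t$ in $\mathcal T=\{t_i:b<t_i\le1-b\}$, the window $N_t=\{i:|t_i-t|\le b\}$ has $N=2\lfloor nb\rfloor+1$ elements. We often suppress $t$. Write $Y=(y_i)_{i\in N_t}$, $\mathcal E=(e_i)_{i\in N_t}$ and $\Gamma=\operatorname{Cov}(\mathcal E)$, with eigenvalues $\rho_1(\Gamma)\ge\dots\ge\rho_N(\Gamma)$. The $\ell_q$ norm is $|\cdot|_q$, and
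$$\langle f,g\rangle=f^\top\Gamma^{-1}g,\qquad \|f\|^2=\langle f,f\rangle .$$
For a set $J$ of vectors, $P_J$ is the projection onto their span in this inner product.

Put $\tau_i=(t_i-t)/b$. The local polynomial design $Z$ has the $rp$ columns
$$Z_{lk}=(x_{il}\tau_i^k)_{i\in N_t},\qquad 1\le l\le p,\quad 0\le k<r .$$
A *cut column* of variable $l$ is a column $Z_{lk}$ set to zero outside an interval of $N_t$. For the target $j$ we use one of two dictionaries $\mathcal D_j$. The *basic* dictionary consists of the columns of $Z$ other than $Z_{j0}$. The *full* dictionary also contains the cut columns of all variables $l\ne j$. For $J\subset\mathcal D_j$ define
$$\sigma_j(J)=\frac1{\|Z_{j0}-P_JZ_{j0}\|},\qquad \omega_j(k)=\max_{|J|\le k}\sigma_j(J),\qquad V_j(k)=\frac{\omega_j(k)^2}{\omega_j(0)^2}.$$
Thus $\sigma_j(J)$ is the GLS standard error of the target when the regressors $J$ are included, and $V_j(k)$ is a variance inflation factor.

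### 2.2 Inference algorithm

The tuning parameters are an even integer $m\ge2$ and a number $\nu>0$.

**Step 1.** Compute a pilot estimator
$$\tilde\theta\in\arg\min_{\vartheta\in\mathbb R^{rp}}\big\{\|Y-Z\vartheta\|^2+96L|\vartheta|_0\big\}.$$

**Step 2.** Without using the responses, choose
$$J_j\in\arg\max_{J\subset\mathcal D_j,\ |J|\le m}\big\{\log\sigma_j(J)^2-\nu|J|\big\}.$$

**Step 3.** Let $w_j=Z_{j0}-P_{J_j}Z_{j0}$ and
$$\hat\beta_j(t)=\tilde\theta_{j0}+\frac{\langle w_j,Y-Z\tilde\theta\rangle}{\|w_j\|^2},\qquad \sigma_j(t)=\frac1{\|w_j\|}.$$

Step 1 is classical model selection [3], and Step 3 is the correction of [25]. Step 2 is a nodewise regression with a criterion of extended BIC type [9]. Best-subset and greedy nodewise regressions appear in [21] and [8], where they estimate a sparse or rapidly decaying population regression.

No such regression is assumed here. Instead, suppose that a few columns are noticeably correlated with the current residual. Including them multiplies the variance by a fixed factor, and the number of times this can happen is proportional to $\log V$. This is a multiplicative form of the energy increment argument used for weak regularity lemmas [14].

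## 3 Asymptotic results

The following assumptions are required for all $t\in\mathcal T$. Every quantity except $r$ may depend on $n$.

1. **Error.** The errors are jointly Gaussian and centered, with known covariance, $\Gamma\succeq\underline\sigma^2I_N$ and $\operatorname{Var}(e_i)\le\bar\sigma^2$.

2. **Sparsity.** $|\beta(v)|_0\le s$ for every $v\in[0,1]$, where $s\ge1$.

3. **Smoothness.** (a) Each $\beta_l$ is $r$ times continuously differentiable, with $|\beta_l^{(r)}|\le C_0$. (b) $N^{-1}\sum_{i\in N_t}(x_i^\top a)^2\le\varepsilon_0^{-2}|a|_2^2$ whenever $|a|_0\le s$.

4. **Identifiability.** $\omega_j(m)<\infty$ and $V_j(m)\le V$ for all $j$.

Assumption 1 needs neither stationarity nor decay of correlations. Assumptions 2 and 3 are taken from [10], and the support of $\beta$ may change inside a window. Assumption 4 replaces the non-degeneracy and identifiability conditions of [10]. It permits severe collinearity, but it involves more than $s$ columns and so is not implied by their conditions. Theorem 3.4 shows that control of such larger sets is needed.

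Put
$$B=\frac{2C_0\sqrt N\,b^r}{\varepsilon_0\underline\sigma},\qquad K=s\Big(4r+\frac{B^2}{12L}\Big),\qquad \Delta=18K\sqrt{\nu L}+B^*,$$
where $B^*=B$ for the full dictionary and $B^*=\sqrt s\,B$ for the basic one.

**Theorem 3.1 (Representation).** *Suppose that Assumptions 1–4 hold, $\nu\ge2\log(eV)/m$ and $\nu K\le1/2$. Then*
$$\hat\beta_j(t)=\beta_j(t)+z_j(t)+\gamma_j(t),\qquad z_j(t)=\frac{\langle w_j,\mathcal E\rangle}{\|w_j\|^2}\sim N(0,\sigma_j(t)^2).$$
*The $z_j(t)$ are jointly Gaussian with known covariance. With probability at least $1-(np)^{-1}$,*
$$|\gamma_j(t)|\le\Delta\,\sigma_j(t)\qquad\text{for all } j\le p,\ t\in\mathcal T. \tag{5}$$
*Moreover,*
$$\sigma_j(t)\le\omega_j(|J_j|),\qquad \nu|J_j|\le\log V_j(|J_j|). \tag{6}$$

*Remark 1.* Let $m\asymp N$ and $V\le(np)^C$, and use the full dictionary. Then $\nu\asymp L/N$ is admissible. If $C_0/(\varepsilon_0\underline\sigma)$ is bounded, then $\Delta\to0$ as soon as
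$$sL=o(\sqrt N),\qquad Nb^{2r}\to0. \tag{7}$$
Neither condition involves the memory of the errors. For $r=2$, a suitable bandwidth admits any $s=o(n^{2/5}/L)$.

*Remark 2.* In (3) one has $|P-I_p|_\infty\ge1-N/p$. For $p\ge2N$, that bound is therefore not negligible on the scale $N^{-1/2}$; [10] sharpens it only for null coefficients. With iid errors, the covariance matrix of their Gaussian term has bounded trace, so its smallest diagonal entry is $O(1/p)$. The hypothesis of their multiple testing theorem then forces $psb^2\to0$. In (7), $p$ appears only through its logarithm.

We next examine Assumption 4. Suppose that any $m+1$ columns of $Z$ have smallest singular value at least $\kappa\sqrt N$. Since $\rho_1(\Gamma)\le N\bar\sigma^2$, the basic dictionary satisfies the assumption with $V=N\bar\sigma^2/(\underline\sigma\varepsilon_0\kappa)^2$. Arbitrary dependence then costs at most a factor of order $\sqrt{\log N}$ in (4), and $\kappa$ may be polynomially small. The next result covers the full dictionary.

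**Proposition 3.2.** *Let $N\ge\max(8r,L)$, $m\le N/4$ and $e^{-N}\le\eta\varepsilon_0\le1$, and let Assumption 1 hold. Draw the $n\times p$ design at random, independently of the errors. Suppose that each column, given any set of at most $m$ other columns, is Gaussian with covariance at least $\eta^2I_n$. Then, outside an event of probability $e^{-N}$, Assumption 3(b) implies*
$$\omega_j(k)\le\frac{C_r\bar\sigma}{\eta\sqrt N}\,e^{16kL/N}\qquad\text{for all } j\le p,\ t\in\mathcal T,\ k\le m,$$
*where $C_r$ depends only on $r$.*

**Example 3.1.** As in smoothed analysis [22], add independent $N(0,\eta^2)$ variables to the entries of an arbitrary fixed design. Alternatively, take any Gaussian design, stationary or not, whose $np\times np$ covariance is at least $\eta^2I$. Let $m=2\lfloor N/8\rfloor$ and $\ell=1+\log\{\bar\sigma/(\eta\varepsilon_0\underline\sigma)\}$. Because $\omega_j(0)\ge\varepsilon_0\underline\sigma/\sqrt N$, the proposition gives
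$$\log V_j(k)\le C\ell+32kL/N .$$
Hence $\nu\asymp(\ell+L)/N$ is admissible, and (7) suffices even when $\eta$ is a negative power of $np$. If $\nu=C'\ell L/N$ with $C'$ large, then (6) gives $|J_j|=O(N/L)$ and $\sigma_j(t)=O(\bar\sigma\eta^{-1}N^{-1/2})$.

We now turn to the familywise error rate (FWER). Let $\mathcal H\subset\{1,\dots,p\}\times\mathcal T$. Let $\zeta_\alpha$ be the $(1-\alpha)$-quantile of $\max_{\mathcal H}|z_j(t)|/\sigma_j(t)$, which can be simulated.

**Theorem 3.3 (Simultaneous inference).** *Under the conditions of Theorem 3.1,*
$$\Big|\mathbb P\big(|\hat\beta_j(t)-\beta_j(t)|\le\zeta_\alpha\sigma_j(t)\ \ \forall (j,t)\in\mathcal H\big)-(1-\alpha)\Big|\le\Delta\big(\sqrt{2\log(2|\mathcal H|)}+2\big)+\frac1{np}.$$
*Rejecting $H_{0,j,t}$ when $|\hat\beta_j(t)|>\zeta_\alpha\sigma_j(t)$ has FWER over $\mathcal H$ at most $\alpha$ plus the right side.*

In the setting of Remark 1, the bands are asymptotically exact over all coefficients and all of $\mathcal T$ if $sL^{3/2}=o(\sqrt N)$ and $NLb^{2r}\to0$.

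**Theorem 3.4 (Lower bound).** *There are $c,C>0$, depending only on $r$ and $\bar\sigma/\underline\sigma$, with the following property. Let $N\ge8r$, $2\le s\le m\le N/L$, $p\ge\max(s^3,C)$ and $t\in\mathcal T$. For every error law in Assumption 1, there is a design satisfying Assumption 3(b) with $\varepsilon_0=1/9$ and Assumption 4 with $V=C$ for the full dictionary, such that every estimator $\check\beta$ based on $(y_i)_{i\in N_t}$ obeys*
$$\sup_\beta\ \mathbb P\Big(|\check\beta-\beta_1(t)|\ge c\,\omega_1(m)\,s\sqrt{\frac{\log p}{m}}\Big)\ge\frac14 .$$
*The supremum is over constant $s$-sparse coefficient vectors.*

Thus, when $\log p\asymp L$ and $V$ is bounded, the first term of (4) has the optimal order for every error covariance. Taking $m\asymp N/L$ shows that the sparsity condition in (7) cannot be weakened without inflating the standard error beyond the order of $\omega_j(m)$.

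Steps 1 and 2 search over subsets. Under a restricted eigenvalue condition they have polynomial-time replacements. As in [10], we impose that condition before whitening, since whitening LRD errors can shrink a restricted eigenvalue by a power of $N$. Choose an integer $1\le m_0\le\min(m/2,N)$ and put
$$\Lambda^2=\max_{t\in\mathcal T}\frac1{m_0}\sum_{i\le m_0}\rho_i(\Gamma),\qquad \lambda=\frac{4\Lambda}{\varepsilon_0}\sqrt{\frac{6L}N}.$$

**Step 1′.** Start with $J_0=\emptyset$, and let $Q$ always denote the Euclidean projection onto the orthogonal complement of $J_0$. While some column $g$ of $Z$ has $g^\top Q\Gamma Qg>\Lambda^2N/\varepsilon_0^2$, add it to $J_0$. Then let $\tilde\theta$ minimize $(2N)^{-1}|Q(Y-Z\vartheta)|_2^2+\lambda|\vartheta|_1$ over vectors $\vartheta$ that vanish on $J_0$.

**Step 2′.** Start with $J=J_0\setminus\{Z_{j0}\}$. While some $g\in\mathcal D_j$ has $\sigma_j(J\cup\{g\})^2>e^\nu\sigma_j(J)^2$, add it to $J$. Call the result $J_j$.

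Kelner, Koehler, Meka and Rohatgi [17] leave a few coordinates unpenalized to handle outlying eigenvalues of the design covariance. Step 1′ does this for the error covariance. Exact orthogonalization against selected columns also occurs in [19, 25].

**Theorem 3.5 (Polynomial time).** *Suppose that Assumptions 1–4 hold and $\nu\ge2\log(eV)/m$. Assume the restricted eigenvalue condition of [2]: for all $t\in\mathcal T$,*
$$|Zv|_2\ge\kappa\sqrt N|v_S|_2\quad\text{whenever } |S|\le m_0+rs\text{ and }|v_{S^c}|_1\le3|v_S|_1 .$$
*Then Steps 1′, 2′ and 3 give $\sigma_j(t)\le\omega_j(m)$. The representation, the bound (5) and Theorem 3.3 hold with $\Delta$ replaced by*
$$\frac{34\Lambda}{\underline\sigma\varepsilon_0^2\kappa^2}\,K\sqrt{\nu L}+B^* .$$
*One always has $\Lambda\le\bar\sigma(N/m_0)^{1/2}$. Under (2) with $1/2<\varrho<1$, one has $\Lambda=O((N/m_0)^{1-\varrho})$.*

The order $m_0\asymp N/L$ is typical of random designs [20]. At this order, the factor $n^{1-\varrho}$ in (3) becomes $L^{1-\varrho}$.

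Next we drop the knowledge of the covariance. Suppose that the errors are centered, stationary and Gaussian, with
$$\operatorname{Cov}\big((e_i)_i\big)\succeq c_0^2\sigma_0^2I,\qquad \operatorname{Cov}\big((e_{i+1}-e_i)_i\big)\preceq\sigma_0^2I. \tag{8}$$
Only the upper bound $\sigma_0$ is known, and $c_0>0$ is fixed. This covers invertible fractional ARIMA processes with any memory parameter in $[0,1/2)$.

Let $N\ge8$, and let $\nabla$ be the $(N-1)\times N$ differencing matrix. Let $\Pi$ be the Euclidean projection that removes the $\lfloor N/4\rfloor$ eigenvectors of $\nabla^\top\nabla$ with the smallest eigenvalues. We modify Steps 1–3 in two ways.

- Use $\langle f,g\rangle=f^\top\Pi g/(4\sigma_0^2)$, identifying vectors that differ by an element of $\ker\Pi$. Set $\underline\sigma=\bar\sigma=2\sigma_0$.
- For each $t$, choose $M\ge1$ points $t'\in\mathcal T$ whose windows are disjoint from each other and from $N_t$. One may take $M\asymp1/b$ when $b$ is small. Add to the full dictionary the cut columns of all $p$ variables at these points, viewed as vectors in $\mathbb R^N$.

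Following the subseries idea of [7], we apply the weights for time $t$ to the residuals of the other windows:
$$\hat\varsigma_j(t)^2=\frac1M\sum_{t'}\frac{\langle w_j,\,Y(t')-Z(t')\tilde\theta(t')\rangle^2}{\|w_j\|^4}.$$

**Theorem 3.6 (Unknown covariance).** *Suppose that (8) and Assumptions 2–4 hold, with the modified norm and dictionary and with $\nu$ as in Theorem 3.1. Let $\varsigma_j(t)$ be the standard deviation of the Gaussian term $z_j(t)$. Then $\varsigma_j(t)\le\sigma_j(t)$. With probability at least $1-2(np)^{-1}$, for all $j$ and $t$,*
$$\frac{|\gamma_j(t)|}{\varsigma_j(t)}\le\frac{2\Delta}{c_0},\qquad \Big|\frac{\hat\varsigma_j(t)}{\varsigma_j(t)}-1\Big|\le\epsilon:=\frac2{c_0}\Big(\Delta+4\sqrt{\frac LM}\Big).$$
*Hence $(\hat\beta_j(t)-\beta_j(t))/\hat\varsigma_j(t)$ is asymptotically standard normal if $\epsilon\to0$. The Bonferroni bands over any $\mathcal H$ have asymptotic coverage at least $1-\alpha$ if $L\epsilon\to0$. Proposition 3.2 remains true for the modified norm and dictionary.*

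Our last result allows heavy tails and long memory together. Theorem 3.4 of [10] treats iid errors only, and its penalty contains $p^{1/q}$.

**Theorem 3.7 (Heavy-tailed errors).** *In Theorem 3.1, replace Gaussianity by (2) with $\varrho>1/2$ and a fixed innovation law with $\mu_q=\mathbb E|\xi_0|^q<\infty$, $q>2$. Assume $\nu K\le1/4$. Fix $t\in\mathcal T$ and $\delta\in(0,1)$, and multiply the penalty in Step 1 by $T^2$, where*
$$T=\max\big\{1,\ \big(N\mu_q/(sL\delta)\big)^{1/q}\big\}.$$
*Then, with probability at least $1-\delta-(np)^{-1}$,*
$$|\gamma_j(t)|\le\big(32TK\sqrt{\nu L}+B^*\big)\sigma_j(t)\qquad\text{for all }j.$$
*Also $z_j(t)/\sigma_j(t)=\sum_kc_k\xi_k$ with $\sum_kc_k^2=1$, and this sum is asymptotically standard normal if $\max_k|c_k|\to0$.*

In the setting of Remark 1, the sparsity condition becomes $sL=o(N^{(q-2)/(2q-2)})$.

## 4 Discussions

The results concern a new estimator; they do not sharpen the analysis of the ridge estimator in [10]. Its standard error is a GLS standard error in a submodel and can be large for a nearly collinear design. We do not claim that it is efficient for each design. Theorem 3.6 also discards low frequencies, so it is unsuitable for slowly varying regressors such as an intercept.

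Theorem 3.4 applies to estimators that use one window. It addresses the high-dimensional term of (4), and not the smoothing bias or the growth in $V$. We do not know whether (4) can be attained in polynomial time without a restricted eigenvalue condition.

## 5 Proof

Put $\theta_{lk}=b^k\beta_l^{(k)}(t)/k!$ and define $R$ by $Y=Z\theta+R+\mathcal E$. Note that $\theta_{j0}=\beta_j(t)$. Assumption 1 gives, for all $f$,
$$\|f\|\le|f|_2/\underline\sigma,\qquad \mathbb E\exp\langle f,\mathcal E\rangle\le\exp(\|f\|^2/2). \tag{9}$$
The proof of (5) uses Assumption 1 only through (9).

**Proof of Theorem 3.1.** Write $J=J_j$ and $w=w_j$. These are nonrandom, so the statements about $z_j(t)$ are immediate. Lemma A.1 gives (6). Since $\langle w,Z_{j0}\rangle=\|w\|^2$,
$$\frac{\gamma_j(t)}{\sigma_j(t)}=\frac{\langle w,g\rangle+\langle w,R\rangle}{\|w\|},\qquad g=\sum_{(l,k)\ne(j,0)}(\theta_{lk}-\tilde\theta_{lk})Z_{lk}. \tag{10}$$

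Let $H=12L$. By Lemma A.2, $|\theta|_0\le rs$ and $\|R\|^2\le sB^2$. Lemmas A.3 and A.4 then show that, with probability at least $1-(np)^{-1}$, for all $t$,
$$|\tilde\theta-\theta|_0\le K,\qquad \|Z(\tilde\theta-\theta)\|^2\le8HK. \tag{11}$$
Work on this event. The vector $g'=g-P_Jg$ lies in the span of $J$ and at most $K$ further dictionary elements. Lemma A.1 therefore gives
$$|\langle w,g\rangle|=|\langle w,g'\rangle|\le\sqrt{\nu K}\,\|w\|\,\|g'\|.$$
We have $(I-P_J)Z(\theta-\tilde\theta)=g'+(\theta_{j0}-\tilde\theta_{j0})w$. Hence
$$8HK\ge\min_{a\in\mathbb R}\|g'+aw\|^2=\|g'\|^2-\frac{\langle w,g'\rangle^2}{\|w\|^2}\ge(1-\nu K)\|g'\|^2\ge\tfrac12\|g'\|^2 .$$
It follows that
$$|\langle w,g\rangle|\le4K\sqrt{\nu H}\,\|w\|. \tag{12}$$

For the basic dictionary, $|\langle w,R\rangle|\le\sqrt sB\|w\|$. For the full dictionary, apply Lemma A.2(ii) to variable $j$ and Lemma A.2(iii) to the other variables. The hypothesis of (iii) is Lemma A.1 with $|S|=1$. In both cases,
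$$|\langle w,R\rangle|\le(2s\sqrt\nu B+B^*)\|w\|\le(K\sqrt{\nu H}+B^*)\|w\|, \tag{13}$$
because $2B\le\sqrt H(1+B^2/H)$. Since $5\sqrt{12}<18$, equations (10), (12) and (13) give (5). ∎

**Proof of Proposition 3.2.** Fix $t$ and $j$. Let $W_0$ be spanned by the top $\lfloor N/4\rfloor$ eigenvectors of $\Gamma$. As $\operatorname{tr}\Gamma\le N\bar\sigma^2$, the other eigenvalues are at most $4\bar\sigma^2$. With Euclidean distance, this gives
$$\|f\|\ge\operatorname{dist}(f,W_0)/(2\bar\sigma). \tag{14}$$
Fix $J\subset\mathcal D_j$ with $|J|\le k\le m$. Let $W$ be spanned by $W_0$ and the elements of $J$ other than $Z_{j1},\dots,Z_{j,r-1}$. Then $\dim W\le N/2$. For $c\in\mathbb R^r$ put
$$\pi_c(\tau)=\sum_{a<r}c_a\tau^a,\qquad F(c)=\operatorname{dist}\big((x_{ij}\pi_c(\tau_i))_{i\in N_t},\,W\big).$$
A polynomial $\pi_c$ with $\pi_c(0)=1$ has $|c|_2\ge1$, and $F$ is homogeneous. So (14) yields
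$$\sigma_j(J)^{-1}\ge\min_{|c|_2=1}F(c)/(2\bar\sigma).$$

There is $d_r\in(0,1]$ such that every unit $c$ has $|\pi_c(\tau_i)|\ge d_r$ for at least $3N/4$ indices. Indeed, any set of more than $N/4$ of the $\tau_i$ contains $r$ points at mutual distance at least $1/(8r)$. Lagrange interpolation bounds $|c|_2$ by a constant times the largest value of $|\pi_c|$ at those points.

Fix a unit $c$ and condition on the design columns that determine $W$. Restrict all vectors to the indices just found. Then project onto a subspace of dimension $d=\lceil N/4\rceil$ orthogonal to the restriction of $W$. The image of $(x_{ij}\pi_c(\tau_i))_i$ has length at most $F(c)$, and its density is at most $(2\pi d_r^2\eta^2)^{-d/2}$. A ball of radius $u$ in $\mathbb R^d$ has volume at most $(2\pi eu^2/d)^{d/2}$. With $C_1=4\sqrt e/d_r$, we obtain
$$\mathbb P\big(F(c)\le2x\eta\sqrt N\big)\le(C_1x)^{N/4},\qquad 0<x\le1/C_1 .$$

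Under Assumption 3(b), $F$ is Lipschitz with constant $\sqrt{rN}/\varepsilon_0$. The unit sphere has a net of mesh $x\eta\varepsilon_0/\sqrt r$ with at most $(3\sqrt r\,e^N/x)^r$ points. As $N\ge8r$, there is $C_2\ge C_1$, depending only on $r$, such that
$$\mathbb P\Big(\text{3(b) holds and }\min_{|c|_2=1}F(c)\le x\eta\sqrt N\Big)\le(C_2x)^{N/8}.$$
Take $x=C_2^{-1}\exp\{-8(N+2L+2kL)/N\}$. The dictionary has fewer than $e^{2L}$ elements, so there are at most $e^{L+2kL}$ triples $(t,j,J)$. Summing over these and over $k\le m$ gives probability at most $e^{-N}$. Finally, $1/x\le C_2e^{24}e^{16kL/N}$. ∎

**Proof of Theorem 3.3.** We use Nazarov's inequality [11]. For a centered Gaussian vector $G\in\mathbb R^d$ with unit variances, any real $x$ and any $a>0$, it gives
$$\mathbb P(x<\max_iG_i\le x+a)\le a(\sqrt{2\log d}+2).$$
On the event (5), the maxima over $\mathcal H$ of $|\hat\beta_j(t)-\beta_j(t)|/\sigma_j(t)$ and of $|z_j(t)|/\sigma_j(t)$ differ by at most $\Delta$. Apply the inequality to the $2|\mathcal H|$ variables $\pm z_j(t)/\sigma_j(t)$, with $a=\Delta$, on either side of $\zeta_\alpha$. This proves the coverage bound. A false rejection implies a failure of coverage. ∎

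**Proof of Theorem 3.4.** We use a sparse mixture, as in [6, 24], and then fix the design. By scaling, let $\underline\sigma=1$. Draw independent $g_1,\dots,g_p\sim N(0,I_n)$. Take the design columns $X_1=g_1$ and $X_l=g_l+g_1/\sqrt m$ for $l\ge2$.

Any $s$ entries of a row have a covariance matrix of norm at most 3. An $N\times s$ standard Gaussian matrix has norm above $\sqrt N+\sqrt s+x$ with probability at most $e^{-x^2/2}$ [13]. Take $x=3\sqrt N$ and a union bound over at most $np^s\le e^N$ choices of window and columns. Assumption 3(b) then holds with $\varepsilon_0=1/9$, except with probability $e^{-3N}$.

Given at most $m$ other columns, each column is Gaussian with covariance at least $I_n/2$. Proposition 3.2 and $mL\le N$ therefore give $\omega_j(m)\le C/\sqrt N$ and $V_j(m)\le C$. All these properties hold together with probability above $3/4$.

Let $k=s-1$ and $a^2=\log p/(12N)$, so that $ka^2\le1/12$. Choose $k$ disjoint blocks of size $n_0=\lfloor(p-1)/k\rfloor$ in $\{2,\dots,p\}$. Form $S$ by picking one index uniformly from each block. Define two priors by
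$$\beta_l=\pm a\ \ (l\in S),\qquad \beta_1=\mp ka/\sqrt m,$$
with all other entries zero. Then $X\beta=\pm a\sum_{l\in S}g_l$.

Suppose first that $\Gamma=I_N$. Let $\mathbb P_\pm$ be the two mixture laws of $(X,Y)$. Under $\mathbb P_0$, let $Y\sim N(0,(1+ka^2)I_N)$ be independent of $X$. Given $S$, the likelihood ratio of row $i$ is that of a standard bivariate normal pair with correlation $\rho$ against independence. The pair is $y_i/\sqrt{1+ka^2}$ and $k^{-1/2}\sum_{l\in S}g_{il}$, and $\rho^2=ka^2/(1+ka^2)$. By Mehler's expansion in Hermite polynomials, the product of the ratios for $S$ and $S'$ has $\mathbb P_0$-expectation
$$\sum_{u\ge0}\Big(\rho^2\frac{|S\cap S'|}k\Big)^u\le\exp(2a^2|S\cap S'|).$$
For independent $S$ and $S'$, the overlap is binomial with parameters $k$ and $1/n_0$. Also $k/n_0\le4p^{-1/3}$. Hence
$$1+\chi^2(\mathbb P_\pm,\mathbb P_0)\le\big(1+p^{1/6}/n_0\big)^k\le\exp(4p^{-1/6}).$$

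For large $p$, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is thus at most $1/8$. The design has the same law under both. So this distance is the mean of the distance between the two conditional laws of $Y$ given $X$. By Markov's inequality, the conditional distance is at most $1/2$ with probability at least $3/4$.

Fix a design with this property and with those established above. For general $\Gamma\succeq I_N$, add independent $N(0,\Gamma-I_N)$ noise to $Y$, which cannot increase the distance. Under one of the priors, any estimator then errs by at least $ka/\sqrt m$ with probability at least $1/4$. Since $k\ge s/2$ and $\omega_1(m)\le C/\sqrt N$, the claim follows. ∎

**Proof of Theorem 3.5.** The vectors $Qg$ chosen at successive stages of Step 1′ are nonzero and mutually orthogonal, with squared length at most $N/\varepsilon_0^2$. After $m_0$ stages, normalizing them would give orthonormal $u_i$ with $\sum_{i\le m_0}u_i^\top\Gamma u_i>m_0\Lambda^2$. Ky Fan's maximum principle bounds this sum by $\sum_{i\le m_0}\rho_i(\Gamma)$, a contradiction. Thus $|J_0|<m_0$.

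Likewise, $m/2$ stages of Step 2′ would produce a set with $|J|\le m$ and $\sigma_j(J)^2>eV\omega_j(0)^2$, contrary to Assumption 4. So $|J_j|\le m$. At termination, the calculation in Lemma A.1 gives
$$|\langle w_j,f\rangle|\le\sqrt\nu\,\|w_j\|\,\|f\|\qquad (f\in\mathcal D_j). \tag{15}$$

By the stopping rule of Step 1′ and the Gaussian tail bound, $|Z^\top Q\mathcal E|_\infty/N\le\lambda/4$ for all $t$. The exceptional probability is at most $2e^{-2L}\le(np)^{-1}$. Let $\theta^0$ be $\theta$ with its $J_0$ entries set to zero, and let $S$ be its support. Put
$$v=\tilde\theta-\theta^0,\qquad D=|QZv|_2/\sqrt N,\qquad \bar R=|R|_2/\sqrt N .$$
Multiplying the optimality condition of the Lasso by $v$ gives
$$D^2+\tfrac34\lambda|v|_1\le D\bar R+2\lambda|v_S|_1 .$$
If $D\bar R>\lambda|v_S|_1$, then $\frac34\lambda|v|_1\le3D\bar R-D^2\le\frac94\bar R^2$.

Otherwise $|v|_1\le4|v_S|_1$ and $D^2\le3\lambda|v_S|_1$. We can write $QZv=Z(v+v')$ with $v'$ supported on $J_0$. The restricted eigenvalue condition for $S\cup J_0$ gives $|v_S|_1\le\sqrt{rs}\,D/\kappa$, so $|v_S|_1\le3\lambda rs/\kappa^2$. In both cases, Lemma A.2(i) yields
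$$|v|_1\le\frac{12\lambda rs}{\kappa^2}+\frac{3\underline\sigma^2sB^2}{N\lambda}.$$

The vector $w_j$ is orthogonal to $J_0\setminus\{Z_{j0}\}$. So (15) bounds the first term of (10) as follows:
$$\frac{|\langle w_j,g\rangle|}{\|w_j\|}\le\frac{\sqrt{\nu N}}{\varepsilon_0\underline\sigma}|v|_1\le\frac{30\Lambda}{\underline\sigma\varepsilon_0^2\kappa^2}K\sqrt{\nu L}.$$
Here we used $\Lambda\ge\underline\sigma$ and $\kappa\varepsilon_0\le1$. Inequality (15) also implies (13). Adding the two bounds gives the stated remainder, and the proof of Theorem 3.3 applies unchanged.

The general bound on $\Lambda$ follows from $\operatorname{tr}\Gamma\le N\bar\sigma^2$. Under (2), split the filter at lag $h=\lceil N/m_0\rceil$, and let $\Gamma'$ and $\Gamma''$ be the covariances of the two parts. Then $\Gamma\preceq2\Gamma'+2\Gamma''$, and
$$\rho_1(\Gamma')\le\Big(\sum_{k<h}|a_k|\Big)^2=O(h^{2-2\varrho}),\qquad \frac{\operatorname{tr}\Gamma''}{m_0}=\frac N{m_0}\sum_{k\ge h}a_k^2=O(h^{2-2\varrho}).$$
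Hence $\Lambda^2=O(h^{2-2\varrho})$. ∎

**Proof of Theorem 3.6.** The eigenvalues of $\nabla^\top\nabla$ are $4\sin^2(\pi k/(2N))$ for $0\le k<N$. Those retained by $\Pi$ are at least $1/4$. So each $u$ in the range of $\Pi$ equals $\nabla^\top u'$ with $|u'|_2\le2|u|_2$. By (8),
$$c_0\sigma_0|u|_2\le\operatorname{sd}(u^\top\mathcal E)\le2\sigma_0|u|_2. \tag{16}$$
This proves (9) for the modified norm. Therefore (5) and (11) hold with probability at least $1-(np)^{-1}$.

Fix $j$ and $t$, and abbreviate $\sigma=\sigma_j(t)$ and $\varsigma=\varsigma_j(t)$. We have $z_j(t)=u^\top\mathcal E$ with $u=\Pi w_j/(4\sigma_0^2\|w_j\|^2)$ and $|u|_2=\sigma/(2\sigma_0)$. So (16) gives $c_0\sigma/2\le\varsigma\le\sigma$, which proves the bound on $\gamma_j(t)$.

The dictionary contains all columns and cut columns at each $t'$. Lemma A.1, Lemma A.2(iii) and (11) thus give
$$\big|u^\top\{Y(t')-Z(t')\tilde\theta(t')\}-u^\top\mathcal E(t')\big|\le\sigma\big(\sqrt{\nu K}\sqrt{8HK}+2s\sqrt\nu B\big)\le\sigma\Delta .$$
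By stationarity, every entry of the Gaussian vector $G=(u^\top\mathcal E(t'))_{t'}$ has variance $\varsigma^2$. The entries involve disjoint sets of increments, so (8) gives $\operatorname{Cov}(G)\preceq\sigma^2I_M$. The Gaussian Poincaré and concentration inequalities yield
$$\big||G|_2-\sqrt M\varsigma\big|\le\sigma(1+\sqrt{6L})$$
except with probability $2e^{-3L}$. Hence $|\hat\varsigma_j(t)-\varsigma|\le\sigma(\Delta+4\sqrt{L/M})$. A union bound over $j$ and $t$ gives the second inequality, and asymptotic normality follows.

The Bonferroni critical value $\zeta$ is $O(\sqrt L)$. On the event just considered, a failure of coverage requires $|z_j(t)|/\varsigma_j(t)>\zeta(1-\epsilon)-\epsilon$ for some $(j,t)\in\mathcal H$. If $L\epsilon\to0$, the normal tail at this point is $1+o(1)$ times the tail at $\zeta$.

It remains to extend Proposition 3.2. Inequality (14) holds with $W_0=\ker\Pi$, and the dictionary still has fewer than $e^{2L}$ elements. The space $W$ may now depend on entries of column $j$ outside $N_t$. We condition on these as well. The conditional covariance is a Schur complement and is still at least $\eta^2I_N$. The rest of that proof is unchanged. ∎

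**Proof of Theorem 3.7.** Let $\xi_k'$ be the centered version of $\xi_k1(|\xi_k|\le T)$, and let $\xi_k''=\xi_k-\xi_k'$. Split $\mathcal E=\mathcal E'+\mathcal E''$ accordingly. The coefficients of $\langle f,\mathcal E\rangle$ in the innovations have sum of squares $\|f\|^2$. By Hoeffding's lemma, $\mathcal E'/T$ therefore satisfies (9). Moreover,
$$\mathbb E\|\mathcal E''\|^2=N\operatorname{Var}(\xi_0'')\le N\mu_qT^{2-q}\le\delta sLT^2 .$$
So $\|R+\mathcal E''\|^2\le2sB^2+2sLT^2$ with probability at least $1-\delta$.

Apply Lemma A.3 to $\mathcal E'/T$. Then apply Lemma A.4 with noise $\mathcal E'$, approximation error $R+\mathcal E''$ and $H=12LT^2$. This gives (11), and hence (12), with $2K$ in place of $K$. The deterministic bound (13) still holds, and $9\sqrt{12}<32$. The last assertion is the Lindeberg theorem. ∎

## Supplementary Material

### Additional technical lemmas

**Lemma A.1.** *Let Assumption 4 hold and $\nu\ge2\log(eV)/m$. The set $J=J_j$ from Step 2 satisfies (6). For every $S\subset\mathcal D_j$ and every $f$ in the span of $J\cup S$,*
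$$|\langle w_j,f\rangle|\le\sqrt{\nu|S|}\,\|w_j\|\,\|f\|.$$

*Proof.* Comparing $J$ with the empty set gives $\nu|J|\le\log V_j(|J|)\le\log V$. This proves (6) and $|J|\le m/2$. If $|S|>m/2$, then $\nu|S|\ge1$ and the Cauchy–Schwarz inequality suffices.

Otherwise $J\cup S$ competes in Step 2, so $\sigma_j(J\cup S)^2\le e^{\nu|S|}\sigma_j(J)^2$. Since $w_j-P_{J\cup S}w_j=Z_{j0}-P_{J\cup S}Z_{j0}$,
$$\|P_{J\cup S}w_j\|^2=\sigma_j(J)^{-2}-\sigma_j(J\cup S)^{-2}\le(1-e^{-\nu|S|})\|w_j\|^2\le\nu|S|\,\|w_j\|^2 .$$
Finally, $\langle w_j,f\rangle=\langle P_{J\cup S}w_j,f\rangle$. ∎

**Lemma A.2.** *Suppose that Assumptions 2 and 3 and the first part of (9) hold. Write $R=\sum_lR^{(l)}$, where $R^{(l)}$ is the contribution of variable $l$. Then:*

*(i) $|\theta|_0\le rs$ and $|R|_2\le\underline\sigma\sqrt sB$.*

*(ii) $\|R^{(l)}\|\le B$ for every $l$.*

*(iii) If $|\langle w,f\rangle|\le\sqrt\nu\|w\|\|f\|$ for all cut columns $f$ of the variables in a set $A$, then $|\langle w,\sum_{l\in A}R^{(l)}\rangle|\le2s\sqrt\nu B\|w\|$.*

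*Proof.* If one of $\beta_l(v),\dots,\beta_l^{(r)}(v)$ is nonzero, Taylor's theorem shows that $\beta_l$ has no zero in a punctured neighborhood of $v$. Finitely many such neighborhoods have a common point. By Assumption 2, at most $s$ indices $l$ have this property at any $v$. Hence $|\theta|_0\le rs$ and $|\beta^{(r)}(v)|_0\le s$.

Let $I_v=\{i\in N_t:t_i>v\}$ for $v\ge t$, and $I_v=\{i\in N_t:t_i<v\}$ for $v<t$. Taylor's formula with integral remainder gives
$$R_i^{(l)}=\int_{t-b}^{t+b}\psi_v(i)\,x_{il}\,\beta_l^{(r)}(v)\,dv,\qquad \psi_v(i)=\operatorname{sign}(v-t)\frac{(t_i-v)^{r-1}}{(r-1)!}1(i\in I_v).$$
As $|\psi_v(i)|\le b^{r-1}$, Minkowski's inequality and Assumption 3(b) yield
$$|R|_2\le2b^rC_0\sqrt{sN}/\varepsilon_0,\qquad |R^{(l)}|_2\le2b^rC_0\sqrt N/\varepsilon_0 .$$
This proves (i) and (ii).

Now expand $(t_i-v)^{r-1}$ in powers of $\tau_i$. The vector $(\psi_v(i)x_{il})_i$ is then a combination of cut columns of variable $l$. Its coefficients have $\ell_1$ norm at most $(2b)^{r-1}/(r-1)!\le2b^{r-1}$. Each cut column $f$ has $\|f\|\le\sqrt N/(\varepsilon_0\underline\sigma)$. At each $v$, at most $s$ variables contribute. Integrating over $v$ proves (iii). ∎

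**Lemma A.3.** *Under (9), with probability at least $1-(np)^{-1}$, we have $\|P_S\mathcal E\|^2\le12L|S|$ for all $t\in\mathcal T$ and all sets $S$ of columns of $Z$.*

*Proof.* Let $G$ be an independent standard Gaussian vector in the span of $S$, with respect to $\langle\cdot,\cdot\rangle$. By (9),
$$\mathbb Ee^{\|P_S\mathcal E\|^2/4}=\mathbb Ee^{\langle G,\mathcal E\rangle/\sqrt2}\le\mathbb Ee^{\|G\|^2/4}\le2^{|S|/2}.$$
Markov's inequality and a union bound show that the failure probability is at most
$$n\sum_{k\ge1}(\sqrt2\,rp\,e^{-3L})^k\le2\sqrt2\,e^{-2L}\le(np)^{-1}. \qquad ∎$$

**Lemma A.4.** *Let $Y=Z\theta+R+\mathcal E$ with $|\theta|_0\le rs$. Suppose that $\|P_S\mathcal E\|^2\le H|S|$ for all sets $S$ of columns, and that $K\ge4rs+\|R\|^2/H$. Then every minimizer $\tilde\theta$ of $\|Y-Z\vartheta\|^2+8H|\vartheta|_0$ satisfies (11).*

*Proof.* Put $D=\|Z(\tilde\theta-\theta)\|$ and $k=|\tilde\theta|_0$. Comparing $\tilde\theta$ with $\theta$ gives
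$$D^2+8Hk\le2D\sqrt{H(k+rs)}+2D\|R\|+8Hrs\le\tfrac12D^2+4H(k+rs)+4\|R\|^2+8Hrs .$$
So $D^2/2+4Hk\le12Hrs+4\|R\|^2$. This yields $k+rs\le K$ and $D^2\le8HK$. ∎
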